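\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{problem}[Theorem]{Problem}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Selection by Maxwell's rule in a class of extended mean field games with common noises and small adjustment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study extended mean field games with common noises in which the consistency equation for the mean control may have several roots. The control is scalar and has a quadratic cost. The dynamics are linear in the player's own state and control. The mean control enters through bounded Lipschitz functions and increases the mean drift. The state costs are convex and strongly displacement monotone, and the common noise acts in the direction of the control. We first show that each monotone choice of roots gives exactly one equilibrium. Hence there is a continuum of strong equilibria whenever the consistency equation is not monotone. We then charge each player a cost $\frac12\eps^2\dot\alpha^2$ for changing her control. The perturbed game has weak equilibria, and as $\eps\to0$ all of them converge, at rate $\eps^{1/5}$ for the states, to a single equilibrium of the original game. Its mean control obeys Maxwell's equal-area rule. No potential or submodular structure is assumed.
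\end{abstract}

\textbf{MSC-classification}: 49N80, 91A16, 60H30, 34E15.

\section{Introduction}

Mean field games (MFGs for short) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}; see \cite{CD} for the probabilistic theory. In an extended MFG, or MFG of controls, the players also interact through their controls. An equilibrium must then solve a static fixed point problem at every instant, since the distribution of the controls has to be that of the best responses to it. If the incentive to imitate the others is strong enough, this static problem has several solutions, and the model does not say which one is played.

In this paper, we determine which one is played, for a class of games in which changing the control has a very small cost. Without that cost, the equilibria are the solutions of the conditional mean field forward-backward stochastic differential equation (FBSDE)
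\begin{equation}\label{intro}
\left\{\begin{aligned}
dX_t&=\big[AX_t+B(\alpha_t+b(\mu_t))\big]dt+\sigma dW_t+\sigma_0dW^0_t,\qquad X_0=\xi,\\
dY_t&=-\big[A^\T Y_t+\partial_xL(X_t,m_t)\big]dt+d\mathcal M_t,\qquad Y_T=\partial_xG(X_T,m_T),\\
\alpha_t&=-B^\T Y_t-h(\mu_t).
\end{aligned}\right.
\end{equation}
Here $X$ takes values in $\R^n$, $\alpha$ is scalar and $\mathcal M$ is a martingale. The measure $m_t$ is the conditional law of $X_t$, and $\mu_t$ is the conditional mean of $\alpha_t$. If $w_t$ denotes the conditional mean of $B^\T Y_t$, the static problem is the consistency equation
\begin{equation}\label{static}
\mu_t+h(\mu_t)+w_t=0.
\end{equation}
For $h=-2\tanh$, it has three roots whenever $|w_t|$ is small.

The uniqueness theory for extended MFGs and the theory of their master equations rest on conditions which make the static problem uniquely solvable. These are contraction conditions, or monotonicity conditions in the control variable; see \cite{CL,Kob,MZ,JM,LLMS} and the systematic study \cite{LLLM}. In linear-quadratic models, Li, Mou, Wu and Zhou \cite{LMWZ} obtained uniqueness from a non-degenerate common noise, and Hua and Luo \cite{HL} obtained it from sign conditions on the coefficients. Both papers assume that $|1+h'|$ is bounded away from zero, so that \eqref{static} can be inverted. Our starting point is the model of \cite{HL} without this assumption.

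We obtain two results. In both, $h$ is an arbitrary bounded Lipschitz function, $b$ is bounded and Lipschitz with $\mu+b(\mu)$ strongly increasing, the costs $L$ and $G$ are convex and strongly displacement monotone with Lipschitz gradients, and $B\neq0$ lies in the range of $\sigma_0$. First, each nonincreasing choice $\mu=\rho(w)$ of a root of \eqref{static} produces exactly one equilibrium. If $\mu+h(\mu)$ is not monotone, this gives a continuum of strong equilibria (Theorem \ref{main1}). Thus the common noise and the monotonicity of the state costs do not give uniqueness even when they act together.

Second, we add the adjustment cost $\frac12\eps^2\dot\alpha_t^2$. We prove that \emph{all} equilibria of the perturbed game, including those driven by extraneous public signals, converge at an explicit rate to the equilibrium of \eqref{intro} in which
\begin{equation}\label{maxwell}
\mu_t\in\operatorname*{argmin}_{\mu\in\R}\Big\{\int_0^\mu\big(x+h(x)\big)dx+w_t\,\mu\Big\}
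\end{equation}
(Theorem \ref{main2}). This is Maxwell's equal-area rule from the theory of phase transitions. The rule depends only on $h$. In particular, in the limit the population does not stay at a locally stable root once another root gives a smaller value in \eqref{maxwell}.

The proof has three steps. In the first, we solve \eqref{intro} with the discontinuous feedback \eqref{maxwell}. We show that the common noise forces the decoupling field to increase at a linear rate in the direction $B$, so that $w$ spends little time near the jumps of the feedback. In the second, we construct a barrier for the fast dynamics of the mean control. It is a viscous shock profile, placed on a thin tube of noise paths which leads to a region where \eqref{static} has only one root. The tube is very unlikely, but it determines the direction in which the mean control moves now. The barrier needs an almost sure bound on the error in $w$, which in turn depends on the future mean control. The third step closes this loop by an energy estimate.

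We now compare these results with earlier work. The idea that Brownian shocks and small frictions select an equilibrium, by contagion from remote regions where one action is dominant, is due to Frankel and Pauzner \cite{FP} and to Burdzy, Frankel and Pauzner \cite{BFP}. Their games have two actions, an exogenous payoff process and strategic complementarities, and their proofs use iterated dominance. Here the payoff parameter $w$ is itself an unknown, determined by a forward-backward system for the conditional law, and no order structure is assumed. For minimizers of an energy, it is classical that a small gradient penalty leads to Maxwell's rule \cite{CGS}; a related result for potential games is in \cite{HS}. Our equilibria are not assumed to minimize any common functional.

Within MFG theory, the uniqueness and selection results of \cite{FT,DFT,CDi,Sub} concern multiplicity caused by the interaction through the states. Mendico \cite{Men} studied vanishing acceleration costs in deterministic MFGs and obtained convergence along subsequences. The additively separated cost in his result on MFGs of controls does not lead to multiple roots as in \eqref{static}. To our knowledge, Theorem \ref{main2} is the first selection theorem for extended MFGs whose consistency equation is not invertible.

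Section \ref{sec2} formulates the two games and states the main results. Section \ref{sec3} contains the analysis of the corresponding FBSDEs.

\medskip
\textbf{Notations and Conventions.}
The space $(\Omega^1,\mathbb F^1,\mathbb P^1)$ carries a $d$-dimensional Brownian motion $W$ and, independently of it, square integrable variables $\xi\in\R^n$ and $\bar\alpha\in\R$. The filtration $\mathbb F^1$ is the augmented filtration they generate. A \emph{public basis} is a filtered space $(\Omega^0,\mathbb F^0,\mathbb P^0)$ satisfying the usual conditions, together with a $d$-dimensional $\mathbb F^0$-Brownian motion $W^0$. The filtration $\mathbb F^0$ may be larger than that of $W^0$. We work on the product space with the augmented product filtration $\mathbb F$, and $L^2_{\mathbb F}$ is the space of square integrable progressive real processes. A process is called \emph{strong} if it is adapted to the filtration generated by $\xi,\bar\alpha,W,W^0$.

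We write $\E^1$ and $\mathcal L^1$ for the expectation and the law on $\Omega^1$, and $\E_\tau$ for the conditional expectation given $\F^0_\tau$. The inner product and norm of $L^2(\Omega^1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. State processes are viewed as processes on $\Omega^0$ with values in $\mathcal H=L^2(\Omega^1,\F^1_T;\R^n)$, so $\|X_t\|$ is a random variable on $\Omega^0$. The $1$-Wasserstein distance is $\mathcal W_1$. Unless we say otherwise, the constants $C,c>0$ and the meaning of ``$\eps$ small'' depend only on $T$ and the coefficients. They never depend on the basis or on the solution considered.

\section{Extended mean field games with common noises}\label{sec2}

We formulate the game in subsection \ref{s21} and its perturbation in subsection \ref{s22}. Equilibria of the first game are constructed in subsection \ref{s23}. The selection theorem is stated in subsection \ref{s24}.

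\subsection{Formulation of the extended MFGs}\label{s21}

Let $A\in\R^{n\times n}$, $B\in\R^n$ and $\sigma,\sigma_0\in\R^{n\times d}$. Given $\mathbb F^0$-progressive flows $\mu_t\in\R$ and $m_t\in\mathcal P_2(\R^n)$, a player who uses the control $\alpha\in L^2_{\mathbb F}$ has the state
\begin{equation}\label{state}
dX_t=\big[AX_t+B(\alpha_t+b(\mu_t))\big]dt+\sigma dW_t+\sigma_0dW^0_t,\qquad X_0=\xi,
\end{equation}
and the cost
\[
J(\alpha\mid\mu,m)=\E\Big[\int_0^T\Big(\tfrac12\big(\alpha_t+h(\mu_t)\big)^2+L(X_t,m_t)\Big)dt+G(X_T,m_T)\Big].
\]

\begin{problem}\label{P0}
Find $(\alpha,\mu,m)$ such that $\alpha$ minimizes $J(\cdot\mid\mu,m)$ over $L^2_{\mathbb F}$ and
\begin{equation}\label{cons}
\mu_t=\E^1[\alpha_t],\qquad m_t=\mathcal L^1(X_t).
\end{equation}
\end{problem}

\subsection{The game with adjustment costs}\label{s22}

Let $\eps>0$. A control is now a process $\alpha_t=\bar\alpha+\int_0^t\dot\alpha_sds$ with $\dot\alpha\in L^2_{\mathbb F}$.

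\begin{problem}\label{Pe}
Find $(\alpha,\mu,m)$ such that \eqref{cons} holds and $\alpha$ minimizes, among these controls,
\[
J(\alpha\mid\mu,m)+\frac{\eps^2}{2}\,\E\int_0^T\dot\alpha_t^2\,dt.
\]
\end{problem}

This is an ordinary MFG with state $(X,\alpha)$. Its noise is degenerate, since no noise acts on $\alpha$. A solution on an arbitrary public basis is a weak equilibrium in the spirit of \cite{CDL}.

\subsection{Solution of the problem}\label{s23}

We make the following assumptions, where $K\ge1$ is a constant.
\begin{itemize}
\item[(B1)] $B\neq0$, and $B=\sigma_0\mathbf e$ for some $\mathbf e\in\R^d$.
\item[(B2)] The functions $b,h:\R\to\R$ are bounded by $K$ and $K$-Lipschitz. The function $\beta(\mu):=\mu+b(\mu)$ satisfies $\beta(\mu)-\beta(\mu')\ge(\mu-\mu')/K$ for $\mu\ge\mu'$.
\item[(B3)] Each $F\in\{L,G\}$ is measurable, is convex and differentiable in $x$, and satisfies
\[
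|F(0,m)|\le K\Big(1+\int|x|^2dm\Big),\qquad
|\partial_xF(x,m)-\partial_xF(x',m')|\le K\big(|x-x'|+\mathcal W_1(m,m')\big).
\]
\item[(B4)] For $F\in\{L,G\}$ and all $X,X'\in\mathcal H$,
\[
\big\langle\partial_xF(X,\mathcal L^1(X))-\partial_xF(X',\mathcal L^1(X')),X-X'\big\rangle\ge K^{-1}\|X-X'\|^2.
\]
\end{itemize}
No monotonicity is required of $H(\mu):=\mu+h(\mu)$, and $\sigma$ may vanish. The reduction to an FBSDE takes the usual two steps.

\textbf{Step 1:} For given $(\mu,m)$ the control problem is strictly convex, so the first order condition is necessary and sufficient. Define
\begin{equation}\label{adj}
Y_t=\E\Big[e^{A^\T(T-t)}\partial_xG(X_T,m_T)+\int_t^Te^{A^\T(s-t)}\partial_xL(X_s,m_s)ds\,\Big|\,\F_t\Big],\qquad w_t=\E^1[B^\T Y_t].
\end{equation}
The first order condition is $\alpha_t=-B^\T Y_t-h(\mu_t)$.

\textbf{Step 2:} Applying $\E^1$, we see that Problem \ref{P0} is equivalent to \eqref{state} and \eqref{adj}, with $m_t=\mathcal L^1(X_t)$, together with
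\begin{equation}\label{foc0}
\alpha_t=\mu_t-(B^\T Y_t-w_t),\qquad H(\mu_t)+w_t=0.
\end{equation}
We call $\rho:\R\to\R$ a \emph{rule} if it is nonincreasing and $H(\rho(w))+w=0$ for all $w$. Since $H(\mu)\to\pm\infty$ as $\mu\to\pm\infty$, the smallest root $\rho_{\min}$ and the largest root $\rho_{\max}$ are rules.

\begin{Theorem}\label{main1}
Assume (B1)--(B4). For every rule $\rho$ and on every public basis, Problem \ref{P0} has exactly one solution with $\mu_t=\rho(w_t)$ a.e. This solution is strong. If $H$ is not nondecreasing, Problem \ref{P0} has a continuum of distinct strong solutions.
\end{Theorem}

\begin{proof}
The first two assertions follow from \eqref{foc0} and Theorem \ref{Tincl}. Suppose that $\mu_1<\mu_2$ and $H(\mu_1)>H(\mu_2)$. On the interval $I=(-H(\mu_1),-H(\mu_2))$ we have $\rho_{\min}<\mu_1<\mu_2<\rho_{\max}$. For $y\in I$, let $\rho_y$ equal $\rho_{\max}$ on $(-\infty,y)$ and $\rho_{\min}$ on $[y,\infty)$. This is a rule. If $y<y'$ gave the same solution, then $w_t\notin(y,y')$ a.e. This contradicts the last assertion of Theorem \ref{Tincl}.
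\end{proof}

\subsection{Selection of the equilibrium}\label{s24}

Put $\Psi(\mu)=\int_0^\mu H(x)dx$ and choose
\[
\rho^*(w)\in\operatorname*{argmin}_{\mu\in\R}\{\Psi(\mu)+w\mu\}.
\]
Every such choice is a rule. Two choices differ only at their common jumps, and by Theorem \ref{Tincl} they give the same solution of Problem \ref{P0}. We call this solution the \emph{Maxwell equilibrium} and denote it by $(X^*,Y^*,\alpha^*)$. When $\rho^*$ jumps between $\mu_-$ and $\mu_+$ at the level $w$, we have $\int_{\mu_-}^{\mu_+}(H(x)+w)dx=0$, which is the equal-area rule.

In Problem \ref{Pe} the first order condition is again necessary and sufficient. It reads
\begin{equation}\label{foce}
\eps\dot\alpha_t=-P_t,\qquad \eps P_t=\E\Big[\int_t^T\big(\alpha_s+h(\mu_s)+B^\T Y_s\big)ds\,\Big|\,\F_t\Big].
\end{equation}
The next theorem is the main result of the paper. It follows from Theorems \ref{Tconv} and \ref{Texist}.

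\begin{Theorem}\label{main2}
Assume (B1)--(B4). For every $\eps>0$, Problem \ref{Pe} has a solution on some public basis. Moreover, there are $\eps_0,C>0$, depending only on $T$, the coefficients, $\|\xi\|$ and $\|\bar\alpha\|$, with the following property. Let $\eps\le\eps_0$, let $(X^\eps,Y^\eps,\alpha^\eps)$ be any solution of Problem \ref{Pe} on any public basis, and let $(X^*,Y^*,\alpha^*)$ be the Maxwell equilibrium on that basis. Then
\begin{gather}
\E\Big[|X^\eps_T-X^*_T|^2+\int_0^T|X^\eps_t-X^*_t|^2dt+\sup_{t\le T}|Y^\eps_t-Y^*_t|^2\Big]\le C\eps^{2/5},\label{rate1}\\
\E\int_0^T|\alpha^\eps_t-\alpha^*_t|^2dt\le C\eps^{2/15}.\label{rate2}
\end{gather}
\end{Theorem}

\begin{remark}
Neither the common noise nor the strictness in (B4) can simply be dropped. Take $n=1$, $A=0$, $B=1$, $b=0$, $h=-2\tanh$ and $\xi=\bar\alpha=0$. For $w=0$, the root $\mu=0$ is a strict local maximum of $\Psi$.
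\begin{itemize}
\item If $\sigma_0=0$ and $L=G=x^2/2$, the best response to $\mu\equiv0$ has mean zero. So $\mu\equiv w\equiv0$ is an equilibrium for every $\eps$, and it violates \eqref{maxwell}.
\item If $\sigma_0\ne0$ and $L=G=0$, the same is true.
\end{itemize}
\end{remark}

\begin{remark}
Let $n=1$, let $\nu$ be the mean of $m$, and take $L=\frac{c_L}{2}(x+l(\nu))^2$ and $G=\frac{c_G}{2}(x+g(\nu))^2$ with $c_L,c_G>0$. Then (B3) and (B4) hold if $l,g$ are Lipschitz and $1+l'$, $1+g'$ are bounded below by a positive constant. This is the model of \cite{HL} with constant coefficients, without the cross term and without the mean state in the drift. We do not treat those two terms. We also do not claim that Problem \ref{Pe} has a unique or a strong solution for fixed $\eps$, or that the exponents in \eqref{rate1} and \eqref{rate2} are optimal.
\end{remark}

\section{Solvability of the conditional mean field FBSDEs and their singular limit}\label{sec3}

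Assumptions (B1)--(B4) hold throughout this section. In \eqref{adj} we always take $m_t=\mathcal L^1(X_t)$.

\subsection{Conditional mean field FBSDEs with a discontinuous feedback}

Fix a rule $\rho$, and put
\[
\bar\rho(w)=[\rho(w+),\rho(w-)],\qquad O_\gamma(w)=\rho(w-\gamma)-\rho(w+\gamma)\quad(\gamma>0).
\]
Since $H(\rho(w))=-w$, assumption (B2) gives
\begin{equation}\label{rho}
|\rho(w)+w|\le K,\qquad \rho(w)-\rho(w+\gamma)\ge\frac{\gamma}{1+K},\qquad O_\gamma\le2\gamma+2K.
\end{equation}
We fill in the jumps of $\rho$ and consider on $[t,T]$ the system
\begin{equation}\label{incl}
\left\{\begin{aligned}
&dX_s=(AX_s+Bv_s)ds+\sigma dW_s+\sigma_0dW^0_s,\\
&v_s=\beta(\mu_s)-(B^\T Y_s-w_s),\qquad\mu_s\in\bar\rho(w_s),
\end{aligned}\right.
\end{equation}
where $Y$ and $w$ are given by \eqref{adj} and $\mu$ is $\mathbb F^0$-progressive.

\begin{Theorem}\label{Tincl}
System \eqref{incl} with $X_0=\xi$ has a unique solution. It is strong, and
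\begin{equation}\label{occ}
\E\int_0^TO_\gamma(w_s)ds\le C\gamma\qquad\text{for all }\gamma>0.
\end{equation}
In particular, $\mu_s=\rho(w_s)$ a.e. Moreover, $\E\int_0^T\mathbf 1_I(w_s)ds>0$ for every nonempty open interval $I$.
\end{Theorem}

We first solve \eqref{incl} by monotonicity, in the tradition of \cite{PW,ARY}. We then prove an occupation estimate, use it to bound the slope of the decoupling field from below, and deduce \eqref{occ}.

Let $X,X'$ solve the first equation of \eqref{incl} with arbitrary $v,v'\in L^2_{\mathbb F}$, and let $Y,Y'$ be given by \eqref{adj}. Denote differences by $\Delta$ and put
\[
\mathcal D_t=\E_t\Big[\|\Delta X_T\|^2+\int_t^T\|\Delta X_s\|^2ds\Big].
\]
Integration by parts with (B4), and Doob's inequality with (B3), give
\begin{equation}\label{energy}
\frac{\mathcal D_t}{K}\le\langle\Delta X_t,\Delta Y_t\rangle+\E_t\int_t^T\langle\Delta v_s,B^\T\Delta Y_s\rangle ds,\qquad
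\E_t\E^1\sup_{s\ge t}|\Delta Y_s|^2\le C\mathcal D_t.
\end{equation}
If both processes solve \eqref{incl}, then, with $\Delta\beta=\beta(\mu)-\beta(\mu')$,
\begin{equation}\label{sign}
\langle\Delta v,B^\T\Delta Y\rangle=\Delta\beta\,\Delta w-\|B^\T\Delta Y-\Delta w\|^2\le-|\Delta\beta|\,|\Delta w|.
\end{equation}

\begin{lemma}\label{Lwp}
For every $t$ and every square integrable $\F_t$-measurable $X_t$, system \eqref{incl} has a unique solution, and $\E_t\sup_s\|X_s\|^2\le C(1+\|X_t\|^2)$. There is a continuous map $U:[0,T]\times\mathcal H\to\mathcal H$, independent of the basis, such that $Y_s=U(s,X_s)$ for every solution. It satisfies
\begin{equation}\label{Ureg}
\begin{gathered}
\|U(t,0)\|\le C,\qquad\|U(t,X)-U(t,X')\|\le C\|X-X'\|,\\
\|U(s,X)-U(t,X)\|\le C\sqrt{s-t}\,(1+\|X\|)\quad\text{if $s\ge t$ and $X$ is $\F^1_t$-measurable.}
\end{gathered}
\end{equation}
The function $u(t,X):=\langle B,U(t,X)\rangle$ is nondecreasing in the direction $B$.
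\end{lemma}

\begin{proof}
By \eqref{rho} and (B2), the set $\{(\beta(\mu),-w):\mu\in\bar\rho(w)\}$ is the graph of a nondecreasing Lipschitz function $\hat H:\R\to\R$ with $|\hat H(x)-x|\le2K$. A process $v\in L^2_{\mathbb F}$ gives a solution if and only if it is a zero of
\[
\mathcal A(v)=B^\T Y+(v-\E^1v)+\hat H(\E^1v).
\]
This map is Lipschitz on $L^2_{\mathbb F}$. It is strictly monotone by \eqref{energy}, because $\Delta X=0$ forces $\Delta v=0$. Comparison with $v'=0$ gives
\[
(\mathcal A(v),v)_{L^2}\ge|v|_{L^2}^2-C\big(1+\E[|X_t|^2]^{1/2}\big)|v|_{L^2}.
\]
The Minty--Browder theorem \cite[Theorem 5.16]{Br} states that a continuous, strictly monotone and coercive map of a Hilbert space into itself is bijective. So $\mathcal A$ has a unique zero, and it satisfies $|v|^2_{L^2}\le C(1+\E|X_t|^2)$.

For $X\in\mathcal H$, let $U(t,X)$ be the value $Y_t$ of the solution started from $\E^1[X|\F^1_t]$. This solution can be constructed in the filtration generated by its initial value and the increments of $(W,W^0)$ after $t$, since martingales of that filtration are $\mathbb F$-martingales. Hence $U(t,X)$ is measurable with respect to the initial value, and it depends neither on $\omega^0$ nor on the basis.

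By \eqref{energy} and \eqref{sign}, two solutions satisfy
\[
\|\Delta Y_t\|^2\le C\mathcal D_t\le C\langle\Delta X_t,\Delta Y_t\rangle.
\]
This gives the Lipschitz bound and the monotonicity of $u$. A random initial value can be approximated by simple $\mathcal H$-valued variables on $\Omega^0$. Pasting the corresponding solutions gives $Y_s=U(s,X_s)$ and the conditional moment bound.

Finally, let $X_t=X\in\mathcal H$ be $\F^1_t$-measurable. In the norm of $L^2$ on the product space,
\[
U(t,X)=\E[U(s,X_s)|\F_t]+O\big((s-t)(1+\|X\|)\big),\qquad X_s=X+O\big(\sqrt{s-t}\,(1+\|X\|)\big).
\]
As $U(s,X)$ is $\F_t$-measurable, the last bound in \eqref{Ureg} follows. Since $t\mapsto\E^1[X|\F^1_t]$ is continuous in $\mathcal H$, the map $U$ is continuous.
\end{proof}

Put $\mathsf b(s,X)=AX-BB^\T U(s,X)$. The drift of a solution of \eqref{incl} is
\begin{equation}\label{drift}
\mathsf b(s,X_s)+a_sB,\qquad\text{where } a_s=\beta(\mu_s)+w_s\in[-2K,2K].
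\end{equation}

\begin{lemma}\label{Locc}
Let $\delta,z,\ell\in(0,1]$, and suppose that $u(s,X+\delta B)-u(s,X)\ge z\delta$ for all $s$ and $X$. Let $\tau\le\tau'\le(\tau+\ell)\wedge T$ be $\mathbb F^0$-stopping times. Let $X$ be an adapted process such that, on $[\tau,\tau']$,
\[
|W^0_s-W^0_\tau|\le\ell,\qquad dX_s=\big(\mathsf b(s,X_s)+a_sB+V_s\big)ds+\sigma dW_s+\sigma_0dW^0_s.
\]
Here $a$ is real, $V$ is $\mathcal H$-valued, both are $\mathbb F^0$-progressive, $|a|\le C$ and $\|V\|\le C\ell$. Then for $\gamma\ge z\delta$, on $\{\tau<s\}$,
\[
\E_\tau\big[O_\gamma(u(s,X_s))\mathbf 1_{\{s\le\tau'\}}\big]\le C\,\frac\gamma z\Big(\frac1{\sqrt{s-\tau}}+\frac\ell z\Big),
\]
with $C$ independent of $\delta,z,\ell,\gamma$.
\end{lemma}

\begin{proof}
We first recall a small ball estimate. Let $S$ be a real It\^o process with unit diffusion coefficient and drift bounded by $D$. By Tanaka's formula, $|S_r|\ge\sup_{r'\le r}(\tilde W_r-\tilde W_{r'}-D(r-r'))$ for a Brownian motion $\tilde W$. The right side has the law of the maximum on $[0,r]$ of a Brownian motion with drift $-D$. With $\mathsf N$ the standard normal distribution function, we get
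\begin{equation}\label{ball}
\mathbb P(|S_r|\le x)\le\mathsf N\Big(\frac{Dr+x}{\sqrt r}\Big)-e^{-2xD}\,\mathsf N\Big(\frac{Dr-x}{\sqrt r}\Big)\le x\big(r^{-1/2}+2D\big).
\end{equation}

By \eqref{rho} we may assume $\gamma\le1$. Write $W^0_r-W^0_\tau=\chi_r\mathbf e+W^\perp_r$ with $W^\perp_r\perp\mathbf e$. We condition on $\F^0_\tau$ and on the whole path of $W^\perp$. In the enlarged filtration, $|\mathbf e|\chi$ is still a standard Brownian motion. Let $\bar X$ solve
\[
d\bar X_r=\mathsf b(r,\bar X_r)dr+\sigma dW_r+\sigma_0dW^\perp_r,\qquad\bar X_\tau=X_\tau.
\]
After the conditioning, $\bar X$ is a deterministic path in $\mathcal H$. Gronwall's lemma gives $\|X-\bar X\|\le C\ell$ on $[\tau,\tau']$. So on $\{s\le\tau'\}$,
\begin{equation}\label{split}
X_s=\bar X_s+\Big(\chi_s+\int_\tau^sa_rdr\Big)B+\int_\tau^sV'_rdr,\qquad\|V'\|\le C\ell.
\end{equation}
We set $a=0$ and $V'=0$ after $\tau'$.

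We have $O_\gamma(w)\le\int\mathbf 1_{\{|w-y|\le\gamma\}}|d\rho|(y)$. Only levels $y$ within distance $C$ of $u(s,\bar X_s)$ contribute, and by \eqref{rho} their total $|d\rho|$-mass is at most $C$. It therefore suffices to bound, for fixed $y$, the probability that $|u(s,X_s)-y|\le\gamma$ and $s\le\tau'$.

Let $u_\delta(X)=\delta^{-1}\int_0^\delta u(s,X+rB)dr$. This function is $C$-Lipschitz, its derivative in the direction $B$ is at least $z$, and $u_\delta(X-\delta B)\le u(s,X)\le u_\delta(X)$. Define $\Sigma(X)\in\R$ by $u_\delta(X-\Sigma(X)B)=y$. Then $\Sigma$ is $(C/z)$-Lipschitz and $\Sigma(X+rB)=\Sigma(X)+r$. Moreover,
\[
|u(s,X)-y|\le\gamma\quad\Longrightarrow\quad|\Sigma(X)|\le\delta+\gamma/z\le2\gamma/z.
\]
The process
\[
S_r=\chi_r+\int_\tau^ra_{r'}dr'+\Sigma\Big(\bar X_s+\int_\tau^rV'_{r'}dr'\Big),\qquad r\ge\tau,
\]
is adapted and has drift bounded by $C(1+\ell/z)$. By \eqref{split}, $S_s=\Sigma(X_s)$ on $\{s\le\tau'\}$. We conclude by \eqref{ball}.
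\end{proof}

\begin{lemma}\label{Lslope}
There is $z_0\in(0,1]$ such that $u(t,X+\delta B)-u(t,X)\ge z_0\delta$ for all $t$, $X$ and $\delta>0$.
\end{lemma}

\begin{proof}
It suffices to treat $\delta\le1$. Fix $\delta$, put $q=(u(t,X+\delta B)-u(t,X))/\delta$, and let $z\ge0$ be the infimum of $q$ over $t$ and $\F^1_t$-measurable $X$. Compare the solutions started at time $t$ from $X+\delta B$ and from $X$, and let $w$ belong to the latter. By \eqref{energy} and \eqref{sign},
\begin{equation}\label{en2}
K^{-1}\mathcal D_t+\E\int_t^T|\Delta\beta|\,|\Delta w|\,ds\le q\delta^2.
\end{equation}
Also $\E^1\Delta X_s=\delta e^{A(s-t)}B+\int_t^se^{A(s-r)}B\,\Delta\beta_rdr$. Choose $\kappa_0\in(0,1]$ with $|e^{Ar}B-B|\le|B|/4$ for $r\le\kappa_0$. For $\kappa\le\kappa_0$ put $t_\kappa=(t+\kappa)\wedge T$. If $\int_t^{t_\kappa}|\Delta\beta|ds\le\delta/5$, then $\|\Delta X_s\|\ge\delta|B|/2$ on $[t,t_\kappa]$. Use the running term of $\mathcal D_t$ if $t_\kappa<T$, and the terminal term otherwise. With $c_1=|B|^2/(8K)$, we obtain
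\begin{equation}\label{impl}
\mathbb P\Big(\int_t^{t_\kappa}|\Delta\beta|ds\le\frac\delta5\Big)\ge\frac12\quad\Longrightarrow\quad q\ge c_1\kappa.
\end{equation}
Next we separate the cases $|\Delta w|\ge\gamma$ and $|\Delta w|<\gamma$. By \eqref{en2}, for every stopping time $\tau'\in[t,t_\kappa]$,
\begin{equation}\label{cases}
\E\int_t^{\tau'}|\Delta\beta|ds\le\frac{q\delta^2}\gamma+(1+K)\,\E\int_t^{\tau'}O_\gamma(w_s)ds.
\end{equation}

First take $\gamma=1$, $\kappa=c\delta$ with $c$ small, and $\tau'=t_\kappa$. If $q\le1/20$, the right side of \eqref{cases} is at most $\delta/10$. Markov's inequality and \eqref{impl} then give $q\ge c_1c\delta$. Hence $z>0$.

Now suppose that $z$ is smaller than a constant to be chosen independently of $\delta$. Pick $(t,X)$ with $q\le2z$, and take $\gamma=80z\delta$, $\kappa=4z/c_1$ and $\ell=C\sqrt\kappa$. Let $\tau'$ be the exit time of $W^0-W^0_t$ from the ball of radius $\ell$, capped at $t_\kappa$. Choose the constant in $\ell$ so that $\mathbb P(\tau'<t_\kappa)\le1/4$. By \eqref{drift}, Lemma \ref{Locc} and \eqref{cases},
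\[
\E\int_t^{\tau'}|\Delta\beta|ds\le\frac\delta{40}+C\delta\Big(\sqrt\kappa+\frac{\kappa\ell}z\Big)\le\frac\delta{40}+C\delta\sqrt z\le\frac\delta{20}.
\]
Thus the integral up to $\tau'$ exceeds $\delta/5$ with probability at most $1/4$. Then \eqref{impl} gives $q\ge4z$, a contradiction.
\end{proof}

For a starting time $t$, we will use the stopping times
\begin{equation}\label{tau}
\tau_0=t,\qquad\tau_{j+1}=\inf\{s\ge\tau_j:|W^0_s-W^0_{\tau_j}|=1\}\wedge(\tau_j+1)\wedge T.
\end{equation}
By the strong Markov property, $\mathbb P(\tau_j<T\,|\,\F^0_t)\le Ce^{-cj}$.

\medskip
\begin{proof}[Proof of Theorem \ref{Tincl}]
Existence, uniqueness and strongness were shown in the proof of Lemma \ref{Lwp}. Apply Lemma \ref{Locc} on each interval $[\tau_j,\tau_{j+1}]$, with $\ell=1$, $z=z_0$ and $\delta$ small. Summing over $j$ gives \eqref{occ}. Letting $\gamma\to0$ shows that $w_s$ is a continuity point of $\rho$ a.e., so $\mu_s=\rho(w_s)$ a.e.

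By Lemma \ref{Lslope}, there is $r\in\R$ with $u(0,\xi+rB)\in I$. For $s>0$, consider the event on which $\sup_{[0,s]}|W^0|\le|r\mathbf e|+1$ and $|W^0_s-r\mathbf e|\le\sqrt s$. It has positive probability, and on it $\|X_s-\xi-rB\|=O(\sqrt s)$ by \eqref{drift}. By \eqref{Ureg}, $w_s\in I$ on this event for all small $s$.
\end{proof}

\subsection{The singular limit}

From now on $\rho=\rho^*$, and $U,u,z_0$ are the corresponding objects. Let $(X,Y,\alpha)$ be a solution of Problem \ref{Pe}, and put
\[
\Lambda_t=1+\|X_t\|+\|\alpha_t\|,\qquad p_t=\E^1[P_t],\qquad u_t=u(t,X_t).
\]
We take right continuous versions of $w$ and $p$. Applying $\E^1$ to \eqref{foce} gives the fast system
\begin{equation}\label{fast}
\eps\,d\mu_s=-p_sds,\qquad\eps\,dp_s=-\big(H(\mu_s)+w_s\big)ds+d\mathcal M_s,
\end{equation}
where $\mathcal M$ is a square integrable $\mathbb F^0$-martingale.

\begin{Theorem}\label{Tconv}
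For small $\eps$, every solution of Problem \ref{Pe} satisfies
\begin{equation}\label{unif}
\|Y_t-U(t,X_t)\|\le C\eps^{1/5}\Lambda_t\quad\text{a.s., for every }t\in[0,T].
\end{equation}
Moreover, \eqref{rate1} and \eqref{rate2} hold.
\end{Theorem}

We start with rough bounds that are uniform in $\eps$. We then prove the barrier estimate for \eqref{fast}, which is the central step. The distance of $(\mu_s,w_s)$ from the Maxwell graph will be measured by
\[
\mathcal E_s=\sup\big\{(\beta(\mu_s)-\beta(\mu'))(w_s-w'):\ w'\in\R,\ \mu'\in\bar\rho(w')\big\}\ge0.
\]
Up to signs, this is the gap associated with Fitzpatrick's function \cite{Fi}. We also put $\pi_t=\tanh((T-t)/\eps)$.

\begin{lemma}\label{Lap}
Let $\eps$ be small and $t\in[0,T]$. There is a process $Q$ on $[t,T]$ such that $\alpha+B^\T Y-Q$ is $\mathbb F^0$-adapted and bounded by $2K$, and
\begin{gather}
\E_t\int_t^T\|Q_s\|^2ds\le C\eps\Lambda_t^2,\qquad\mathcal E_s\le C(1+\|Q_s\|^2),\label{Q}\\
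\|Y_t-U(t,X_t)\|^2+\mathcal D_t\le C\,\E_t\int_t^T\big(\mathcal E_s+\|Q_s\|^2\big)ds.\label{stab}
\end{gather}
Here $\mathcal D_t$ compares $X$ with the solution of \eqref{incl} started from $X_t$. Moreover,
\begin{gather}
\|Y_t-U(t,X_t)\|\le C(1+\sqrt\eps\,\Lambda_t),\qquad\|P_t-\pi_t(\alpha_t+B^\T Y_t)\|\le K+C\eps\Lambda_t,\label{rough}\\
\sup_{r\in[t,s]}\Lambda_r\le C\Big(\Lambda_t+\sup_{r\in[t,s]}|W^0_r-W^0_t|\Big).\label{path}
\end{gather}
\end{lemma}

\begin{proof}
For $s\le r$, let
\[
g(s,r)=\exp\Big(-\frac1\eps\int_s^r\pi\Big)=\frac{\cosh((T-r)/\eps)}{\cosh((T-s)/\eps)}\le2e^{-(r-s)/\eps}.
\]
Then $\eps^{-1}\int_s^Tg(s,r)dr=\pi_s$. Since $\eps\dot\pi=\pi^2-1$, equation \eqref{foce} gives
\[
P_s-\pi_s\alpha_s=\frac1\eps\E\Big[\int_s^Tg(s,r)\big(B^\T Y_r+h(\mu_r)\big)dr\,\Big|\,\F_s\Big]=\pi_sB^\T Y_s+\bar h_s+I_s.
\]
Here $\bar h$ is the contribution of $h(\mu)$, so it is $\mathbb F^0$-adapted and bounded by $K$. The term $I_s$ is the contribution of $Y_r-Y_s$. Put $\mathcal S_t^2=1+\E_t\sup_{s\ge t}\|X_s\|^2$, which is finite a.s. Only the drift of $Y$ enters $I$, so $\E_t\|I_s\|^2\le C\eps^2\mathcal S_t^2$ for $s\ge t$.

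Define $Q_s=\alpha_s+B^\T Y_s+\eps^{-1}\int_t^sg(r,s)\bar h_rdr$. Then $dQ=-\eps^{-1}(\pi Q+I)ds+B^\T dY$, and therefore
\[
Q_s=g(t,s)Q_t+\int_t^sg(r,s)\big(B^\T dY_r-\eps^{-1}I_rdr\big).
\]
It\^o's isometry gives
\begin{equation}\label{Q0}
\E_t\int_t^T\|Q_s\|^2ds\le C\eps\big(\|\alpha_t\|^2+\mathcal S_t^2\big).
\end{equation}

For $\mu'\in\bar\rho(w')$, the number $\beta(\mu_s)-\beta(\mu')$ differs from $w'-w_s$ by at most $|\mu_s+w_s|+3K\le\|Q_s\|+5K$. This proves the bound on $\mathcal E_s$. Now compare $X$, whose input is $v=\alpha+b(\mu)$, with the solution of \eqref{incl} started from $X_t$. We have $v=\beta(\mu)-(B^\T Y-w)+Q-\E^1Q$. Hence, as in \eqref{sign},
\[
\langle\Delta v,B^\T\Delta Y\rangle\le\mathcal E+\tfrac14\|Q\|^2,
\]
and \eqref{stab} follows from \eqref{energy}.

By \eqref{energy}, \eqref{stab} and the moment bound of Lemma \ref{Lwp},
\[
\E_t\|Y_s\|^2\le C\Big(1+\|X_t\|^2+\E_t\int_t^T\|Q_r\|^2dr\Big).
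\]
Since $\|\alpha\|\le\|B^\T Y\|+\|Q\|+2K$, the same bound holds for $\mathcal S_t^2$. We insert \eqref{Q0} and absorb the term $C\eps\mathcal S_t^2$ to get $\mathcal S_t\le C\Lambda_t$. This proves \eqref{Q} and \eqref{rough}.

Finally, \eqref{rough} shows that $\|\eps\dot\alpha+\pi\alpha\|\le C(1+\|X\|+\sqrt\eps\Lambda)$ a.e. Variation of constants with the kernel $g$ gives, for small $\eps$,
\[
\sup_{[t,s]}\|\alpha\|\le C\Big(1+\|\alpha_t\|+\sup_{[t,s]}\|X\|\Big).
\]
Gronwall's lemma applied to \eqref{state} now gives \eqref{path}.
\end{proof}

By right continuity, the bounds on $w_t-u_t$ and $p_t-\pi_t(\mu_t+w_t)$ that follow from \eqref{rough} hold a.s.\ for all $t$ simultaneously. The next lemma uses only the fast system \eqref{fast}. Put $M=2K+3$.

\begin{lemma}\label{Lbar}
Let $\mathbf q\in\R^d$. There is $\Gamma\ge1$, depending only on $K$, $d$ and $|\mathbf q|$, such that the following holds with $\eta=(\Gamma\eps)^{1/5}$ when $\eps$ is small in terms of these quantities. For $t\le T-\eta^2$, put
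\[
Z_s=W^0_s-W^0_t-\frac{s-t}{\eta^2}\,\mathbf q,\qquad\bar\tau=\inf\{s\ge t:|Z_s|=4\eta\}\wedge(t+\eta^2).
\]
Let $y\in\R$ and $E\in\F^0_t$. Suppose that, a.s.\ on $E$,
\begin{equation}\label{hyp}
\begin{gathered}
p_s\le\mu_s+w_s+K+1\quad\text{and}\quad w_s\le y-\eta\qquad\text{for all }s\in[t,\bar\tau],\\
w_{\bar\tau}\le y-2M^2\qquad\text{if }\bar\tau=t+\eta^2.
\end{gathered}
\end{equation}
Then $p_t\le-\eta$ a.s.\ on $E\cap\{\mu_t\le\rho^*(y+\eta)-\eta\}$.
\end{lemma}

\begin{proof}
We work on $E$. In this proof $\eta\le1$, and $C$ depends only on $K$, $d$ and $|\mathbf q|$. Let $a=\rho^*(y)$, so that $|a+y|\le K$. By \eqref{hyp},
\begin{equation}\label{bd}
p_s\le\mu_s-a+M-2\ \text{ on }[t,\bar\tau],\qquad p_{\bar\tau}\le-M^2\ \text{ if }\bar\tau=t+\eta^2\text{ and }\mu_{\bar\tau}\le a+1.
\end{equation}

\textbf{Step 1: the profile.} Let $\Psi_y(\mu)=\Psi(\mu)-\Psi(a)+y(\mu-a)$. Since $a$ is a global minimizer, $\Psi_y\ge0$ on $\R$. This is where Maxwell's rule enters. As $\Psi_y'=H+y$ is $(1+K)$-Lipschitz, it follows that $|\Psi_y'|^2\le2(1+K)\Psi_y$. On $[a-M,a]$, define
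\[
\psi(\mu)=\min\Big\{\sqrt{2\Psi_y(\mu)},\ M(\mu-a+M)\Big\}.
\]
This function is $M$-Lipschitz, takes values in $[0,M^2]$, and vanishes at both endpoints. Where $\psi>0$, let $\psi'$ be the derivative of an active branch, and put $\psi'=0$ elsewhere. Then
\begin{equation}\label{psi}
H+y\le\psi\psi',\qquad|\psi\psi'|\le M^3.
\end{equation}
Indeed, the first relation is an equality on the first branch. On the second branch it holds because $H(a-M)+y\le2K-M<0$ and $1+K\le M^2$. We set $\theta=1-\eta/(4M^3)$.

\textbf{Step 2: comparison.} Let $\Phi(Z,\mu)$ be a $C^2$ function of $Z$, of $\mu$ and of a Lipschitz function of $\mu$. It\^o's formula applies to $\Phi(Z_s,\mu_s)$, because $\mu$ is absolutely continuous. Define
\[
\mathcal N\Phi=\eps\Big(\tfrac12\operatorname{tr}\partial_{ZZ}\Phi-\eta^{-2}\mathbf q\cdot\partial_Z\Phi\Big)-\Phi\,\partial_\mu\Phi+H(\mu)+y-\eta.
\]
By \eqref{fast} and \eqref{hyp}, the drift of $\eps(p-\Phi)$ before $\bar\tau$ is at least $(p-\Phi)\partial_\mu\Phi-\mathcal N\Phi$. Suppose that $\mathcal N\Phi\le0$ on a compact region. Then $\exp(-\eps^{-1}\int\partial_\mu\Phi\,ds)(p-\Phi)$ is a submartingale while $(Z,\mu)$ stays in this region and $s\le\bar\tau$. We may start it at any stopping time, and we stop it when $(Z,\mu)$ reaches the boundary or $s=\bar\tau$. If $p\le\Phi$ at that final time, then $p\le\Phi$ at the starting time.

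\textbf{Step 3: a first barrier.} We claim that, at every stopping time in $[t,\bar\tau]$,
\begin{equation}\label{first}
p\le\theta\psi(\mu)\qquad\text{if }|Z|\le3\eta\text{ and }\mu\in[a-M,a].
\end{equation}
Let $\psi_1=\theta\psi$ on $[a-M,a]$ and $\psi_1=M(\mu-a)$ on $[a,a+1]$. By \eqref{psi} and $H(a)+y=0$, we have $H+y\le\psi_1\psi_1'+\eta/2$. On the region $\{|Z|\le4\eta,\ a-M\le\mu\le a+1\}$, take
\[
\Phi=\big(\psi_1^2+\lambda^2+\delta^2\big)^{1/2},\qquad\lambda(Z)=M\big(|Z|/\eta-3\big)_+^2,\qquad\delta>0.
\]
Then $\Phi\partial_\mu\Phi=\psi_1\psi_1'$. Uniformly in $\delta$, we have $|\partial_Z\Phi|\le C\eta^{-1}$. Since $|\partial_Z\lambda|^2\le C\eta^{-2}\lambda$, we also have $\operatorname{tr}\partial_{ZZ}\Phi\le C\eta^{-2}$. Thus $\mathcal N\Phi\le C\eps\eta^{-3}-\eta/2\le0$ for small $\eps$.

We check the boundary conditions with \eqref{bd}. If $|Z|=4\eta$ or $\mu=a+1$, then $p\le M\le\Phi$. If $\mu=a-M$ or $s=t+\eta^2$, then $p\le0\le\Phi$. Step 2 gives $p\le\Phi$, and \eqref{first} follows as $\delta\to0$.

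\textbf{Step 4: the shock barrier.} We now connect $\theta\psi$ to $-\psi$. We use the travelling wave of the viscous Burgers equation,
\[
\Theta(x)=\frac{\theta-1}2+\frac{1+\theta}2\tanh\Big(\frac{1+\theta}4x\Big),
\]
which increases from $-1$ to $\theta$. It satisfies
\begin{equation}\label{Theta}
\Theta''+\Theta\Theta'=-\frac{1-\theta}2\Theta',\qquad1-\Theta^2=2\Theta'+(1-\theta)(1+\Theta),\qquad\Theta'+|\Theta''|\le Ce^{-|x|/2}.
\end{equation}
Choose a universal constant $c_2$ such that $\theta-\Theta(x)\le c_2/x$ and $1+\Theta(-x)\le c_2/x$ for $x>0$. Let $\phi(Z)$ be a smooth function which equals $|Z|$ for $|Z|\ge\eta/2$ and is at most $\eta/2$ otherwise, with $|\partial_Z\phi|\le1$ and $|\partial_{ZZ}\phi|\le C/\eta$. On the region $\{|Z|\le3\eta,\ a-M\le\mu\le a\}$, define
\begin{gather*}
\zeta=\phi(Z)-\eta-\frac\eta M(\mu-a+M),\qquad k=\frac{2\eta}{M\eps},\qquad x=k\psi(\mu)\zeta,\\
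\Phi=\psi(\mu)\Theta(x)+\delta_0,\qquad\delta_0=\frac{c_2}{k\eta}\le C\eta^3.
\end{gather*}

The boundary conditions hold for the following reasons. If $\mu\in\{a-M,a\}$, then $p\le0\le\Phi$ by \eqref{first}. If $|Z|=3\eta$, then $\zeta\ge\eta$, so $\Phi\ge\theta\psi\ge p$ by the choice of $\delta_0$ and \eqref{first}. If $s=t+\eta^2$, then $p\le-M^2\le\Phi$ by \eqref{bd}.

It remains to check that $\mathcal N\Phi\le0$. We have
\begin{gather*}
\partial_Z\Phi=k\psi^2\Theta'\partial_Z\phi,\qquad
\operatorname{tr}\partial_{ZZ}\Phi=k^2\psi^3\Theta''|\partial_Z\phi|^2+k\psi^2\Theta'\operatorname{tr}\partial_{ZZ}\phi,\\
\partial_\mu\Phi=\psi'(\Theta+x\Theta')-\frac{\eta k}M\psi^2\Theta'.
\end{gather*}
Using $\eps k/2=\eta/M$ and \eqref{psi}, we obtain
\[
\begin{aligned}
\mathcal N\Phi\le{}&\frac{\eta k}M\psi^3(\Theta''+\Theta\Theta')+\frac{\eta k}M\psi^3|\Theta''|\mathbf 1_{\{|Z|\le\eta/2\}}+\frac C\eta\psi^2\Theta'\\
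&+\psi\psi'\big(1-\Theta^2-x\Theta\Theta'\big)+C\delta_0-\eta.
\end{aligned}
\]
By \eqref{Theta}, the first term equals $-\Gamma\psi^3\Theta'/(4M^5\eta^2)$. Where the second term is nonzero, $|x|\ge k\psi\eta/2$, so this term is at most $C(k\eta)^{-2}\le C\eta^6$. The fourth term is at most $C(1+|x|)\psi\Theta'+\eta/2$. Writing $\psi=\eta r$, we arrive at
\[
\mathcal N\Phi\le\eta\,\Theta'(x)\Big[C(1+|x|)r+Cr^2-\frac\Gamma{4M^5}r^3\Big]+C\eta^3-\frac\eta2.
\]
For all $r\ge0$, the bracket is at most $C\Gamma^{-1/2}(1+|x|)^{3/2}$. Since $\Theta'$ decays exponentially,
\[
\mathcal N\Phi\le\eta\big(C\Gamma^{-1/2}+C\eta^2-\tfrac12\big).
\]
We fix $\Gamma$ large and then take $\eps$ small, so that $\mathcal N\Phi\le0$.

\textbf{Step 5: conclusion.} At time $t$ we have $Z=0$, so $\zeta\le-\eta/2$. Steps 2 and 4 give
\[
p_t\le-\psi(\mu_t)+3\delta_0\qquad\text{if }\mu_t\in[a-M,a].
\]
Let $a'=\rho^*(y+\eta)\le a$, and suppose that $\mu_t\le a'-\eta$. If $\mu_t\le a-M+1$, then $p_t\le-1$ by \eqref{bd}. Otherwise, since $a'$ minimizes $\Psi_y(\mu)+\eta\mu$,
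\[
\Psi_y(\mu_t)\ge\Psi_y(a')+\eta(a'-\mu_t)\ge\eta^2.
\]
Hence $\psi(\mu_t)\ge\sqrt2\,\eta$, and $p_t\le-\sqrt2\,\eta+C\eta^3\le-\eta$.
\end{proof}

We fix $\Gamma$, and with it $\eta$, by taking $\mathbf q=-(2M^2/z_0)\mathbf e$ in Lemma \ref{Lbar}. Let $\mathcal R(t)$ be the smallest constant such that, almost surely,
\[
|w_s-u_s|\le\mathcal R(t)\Lambda_s\qquad\text{for all }s\in[t,T].
\]
The function $\mathcal R$ is nonincreasing, and it is finite by \eqref{rough}. We have $\mathcal R(T)=0$, and we set $\mathcal R=0$ after $T$.

\begin{lemma}\label{Ldir}
Let $\eps$ be small and $t\le T-2\eta^2$. There is a constant $C_1$ such that, with $\gamma=C_1(\mathcal R(t)+\eta)\Lambda_t$, a.s.\ on $\{\eta\Lambda_t\le1\}$,
\[
\mu_t\le\rho^*(u_t+\gamma)\ \Longrightarrow\ p_t\le-\eta,\qquad\quad\mu_t\ge\rho^*(u_t-\gamma)\ \Longrightarrow\ p_t\ge\eta.
\]
\end{lemma}

\begin{proof}
We verify \eqref{hyp}. On $[t,\bar\tau]$ the increments of $W^0$ are bounded, so $\Lambda_s\le C\Lambda_t\le C/\eta$ by \eqref{path}. For small $\eps$ we have $1-\pi_s\le\eps$ when $s\le T-\eta^2$. Hence \eqref{rough} gives
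\[
|p_s-\mu_s-w_s|\le K+C\eps/\eta\le K+1.
\]
Let $\lambda_s=2M^2(s-t)/(z_0\eta^2)$. By (B1), $\sigma_0(W^0_s-W^0_t)=\sigma_0Z_s-\lambda_sB$. Therefore $\|X_s-X_t+\lambda_sB\|\le C\eta\Lambda_t$ on $[t,\bar\tau]$. By \eqref{Ureg} and Lemma \ref{Lslope},
\[
w_s\le u(s,X_s)+C\mathcal R(t)\Lambda_t\le u_t-z_0\lambda_s+C(\mathcal R(t)+\eta)\Lambda_t.
\]
So for each rational $y$, hypothesis \eqref{hyp} holds on
\[
E=\big\{\eta\Lambda_t\le1,\ \ u_t+C(\mathcal R(t)+\eta)\Lambda_t+\eta\le y\big\}.
\]
Choose $y$ within $\eta$ of this lower bound. By \eqref{rho}, $\rho^*(y+\eta)-\eta\ge\rho^*(y+(2+K)\eta)$. Lemma \ref{Lbar} now gives the first implication. For the second, apply the lemma to $(-\mu,-p,-w)$, with $-h(-\cdot)$, $-\rho^*(-\cdot)$ and $-\mathbf q$ in place of $h$, $\rho^*$ and $\mathbf q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tconv}]
\textbf{Step 1: the mean control is close to the Maxwell graph.} Fix $t$, let $\tau_j$ be given by \eqref{tau}, and put $\varsigma=\eta^{5/2}$. By \eqref{path}, $\Lambda\le\Lambda^j:=C(\Lambda_t+j)$ on $[t,\tau_{j+1}]$. Let $\mathcal G$ be the set of pairs $(s,\omega^0)$ such that
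\[
t+\varsigma\le s\le T-2\eta^2,\qquad\sup_{r\in[s-\varsigma,s]}|W^0_r-W^0_s|\le\eta,\qquad s\in(\tau_j,\tau_{j+1}]\ \text{ with }\ \eta\Lambda^j\le1.
\]
The Gaussian tail bound and Markov's inequality give
\begin{equation}\label{bad}
\E_t\int_t^T\mathbf 1_{\mathcal G^c}\,ds\le C\eta^2\Lambda_t^2.
\end{equation}
Introduce the corrected state $\hat X=X+\eps B\alpha$, and put $\hat u_s=u(s,\hat X_s)$. Let
\[
\gamma^j_s=C(\mathcal R(s-\varsigma)+\eta)\Lambda^j,
\]
with $C$ large. We claim that, on $\mathcal G$,
\begin{equation}\label{trap}
|w_s-\hat u_s|\le\gamma^j_s,\qquad\rho^*(\hat u_s+\gamma^j_s)\le\mu_s\le\rho^*(\hat u_s-\gamma^j_s).
\end{equation}

By \eqref{Ureg}, $|u_r-\hat u_s|\le C\eta\Lambda^j$ for $r\in[s-\varsigma,s]$. This gives the first inequality. Together with Lemma \ref{Ldir}, it also shows that $\dot\mu_r\ge\eta/\eps$ for a.e.\ $r\in[s-\varsigma,s]$ at which $\mu_r\le\rho^*(\hat u_s+\gamma^j_s)$. At time $s-\varsigma$, this level exceeds $\mu$ by at most $C/\eta$. For small $\eps$ this is less than $\varsigma\eta/\eps=\Gamma\eta^{-3/2}$. So $\mu$ is at or above the level at some time before $s$, and it cannot fall below it afterwards. The upper bound is symmetric, and \eqref{trap} is proved.

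In the definition of $\mathcal E_s$, a pair $(w',\mu')$ can now give a positive product only if $|w'-\hat u_s|\le\gamma^j_s$. In that case $|\mu_s-\mu'|\le O_{\gamma^j_s}(\hat u_s)$. Hence
\begin{equation}\label{gap}
\mathcal E_s\le C\gamma^j_s\,O_{\gamma^j_s}(\hat u_s)\qquad\text{on }\mathcal G.
\end{equation}

\textbf{Step 2: closing the estimate.} The drift of $\hat X$ is $AX+B(\alpha-P+b(\mu))$. By \eqref{rough}, it differs from $\mathsf b(s,\hat X)$ by at most $C$ in norm, as long as $s\le T-\eta^2$ and $\eta\Lambda_s\le1$. So on $\{\eta\Lambda^j\le1\}$, Lemma \ref{Locc} applies to $\hat X$ on $[\tau_j,\tau_{j+1}\wedge(T-\eta^2)]$, with $\ell=1$, $z=z_0$ and $\delta=\eta$. Note that $\gamma^j_s$ is $\F^0_t$-measurable. From \eqref{gap},
\[
\E_t\int_t^T\mathbf 1_{\mathcal G}\,\mathcal E_s\,ds\le C\sum_{j\ge0}(\Lambda_t+j)^2\,\E_t\Big[\mathbf 1_{\{\tau_j<T\}}\int_{\tau_j}^T\mathbf 1_{\{s\ge t+\varsigma\}}\frac{(\mathcal R(s-\varsigma)+\eta)^2}{\sqrt{s-\tau_j}}\,ds\Big].
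\]
Let $\kappa\in[\varsigma,1]$, and split the inner integral at $t+2\kappa$. On $\mathcal G^c$, use \eqref{Q} and \eqref{bad}. We obtain
\begin{equation}\label{loop}
\E_t\int_t^T\big(\mathcal E_s+\|Q_s\|^2\big)ds\le C\Lambda_t^2\big(\eta^2+\sqrt\kappa\,\mathcal R(t)^2+\mathcal R(t+\kappa)^2\big),
\end{equation}
with $C$ independent of $\kappa$.

We apply \eqref{stab} and \eqref{loop} at every time in $[t,T]$. Since $\mathcal R$ is nonincreasing,
\[
\mathcal R(t)^2\le C\big(\eta^2+\sqrt\kappa\,\mathcal R(t)^2+\mathcal R(t+\kappa)^2\big).
\]
Fix $\kappa$ with $C\sqrt\kappa\le1/2$, and take $\eps$ so small that $\varsigma\le\kappa$. Finitely many backward steps from $T$ give $\mathcal R(0)\le C\eta$. Then \eqref{stab} and \eqref{loop} give \eqref{unif}. At $t=0$ they also give $\mathcal D_0\le C\eta^2\Lambda_0^2$, which together with \eqref{energy} is \eqref{rate1}.

\textbf{Step 3: the controls.} Take $t=0$, and let $C$ depend on $\Lambda_0$ as well. We have
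\[
\alpha-\alpha^*=(\mu-\mu^*)-(B^\T\Delta Y-\Delta w)+Q-\E^1Q,
\]
so only $\mu-\mu^*$ remains to be estimated. Put $\gamma'_s=2\gamma^j_s+|\Delta w_s|$ on $\mathcal G$. Then $\E\int\mathbf 1_{\mathcal G}|\gamma'_s|^2ds\le C\eta^2$.

Let $\gamma\in(0,1]$. On $\mathcal G\cap\{\gamma'\le\gamma\}$, \eqref{trap} shows that both $\mu_s$ and $\mu^*_s$ lie in $[\rho^*(w^*_s+\gamma),\rho^*(w^*_s-\gamma)]$. There $|\mu_s-\mu^*_s|^2\le CO_\gamma(w^*_s)$. The complement of this set has measure at most $C\eta^2/\gamma^2$. On it we use $|\mu-\mu^*|\le3K+\|Q\|+|\Delta w|$. By \eqref{occ},
\[
\E\int_0^T|\mu_s-\mu^*_s|^2ds\le C\big(\gamma+\eta^2/\gamma^2\big).
\]
The choice $\gamma=\eta^{2/3}$ gives \eqref{rate2}.
\end{proof}

\subsection{Existence for the game with adjustment costs}

It remains to show that Problem \ref{Pe} has solutions. We use the compactness method of Carmona, Delarue and Lacker \cite{CDL}.

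\begin{Theorem}\label{Texist}
For every $\eps>0$, Problem \ref{Pe} has a solution on some public basis.
\end{Theorem}

\begin{proof}
\textbf{Step 1: a finite common noise.} Replace $W^0$ by the polygonal random walk with $N$ steps from Donsker's theorem. It is defined on a finite space, whose filtration reveals each step at the beginning of its time interval. Let $\mu$ be a continuous adapted process on this space. For $\dot\alpha\in L^2_{\mathbb F}$, define $X$ by \eqref{state} and $Y$ by \eqref{adj}, and consider the map
\[
\dot\alpha\longmapsto\Big(\eps^2\dot\alpha_t+\E\Big[\int_t^T\big(\alpha_s+h(\mu_s)+B^\T Y_s\big)ds\,\Big|\,\F_t\Big]\Big)_{t\le T}.
\]
It is Lipschitz on $L^2_{\mathbb F}$. By \eqref{energy}, whose proof does not use the law of $W^0$, it is strongly monotone with constant $\eps^2$. So it has a unique zero, which depends continuously on $\mu$. Since $b$ and $h$ are bounded, this zero is bounded in $L^2_{\mathbb F}$ uniformly in $\mu$ and $N$. The public space is finite, so the continuous map $\mu\mapsto\E^1\alpha$ has relatively compact range in the uniform norm. Schauder's theorem gives a fixed point, for which \eqref{cons} and \eqref{foce} hold.

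\textbf{Step 2: passage to the limit.} Let $\Xi_N=(\xi,\bar\alpha,W,W^0,X,\alpha)$ be this solution, viewed in the corresponding space $\mathcal C$ of continuous paths, and let $\mathfrak m_N=\mathcal L^1(\Xi_N)$. The laws of $\Xi_N$ are tight and have bounded second moments. Hence the laws of $(\Xi_N,\mathfrak m_N)$ are tight on $\mathcal C\times\mathcal P_1(\mathcal C)$. Let $(\Xi,\mathfrak m)$ be a limit point. Write $\Xi^t$ for the path stopped at $t$ and $\mathfrak m^t$ for its law under $\mathfrak m$. Put $\F^0_t=\sigma(\mathfrak m^t)$ and $\hat\F_t=\sigma(\Xi^t,\mathfrak m^t)$. The following properties pass to the limit.
\begin{itemize}
\item[(i)] The conditional law of $\Xi$ given $\mathfrak m$ is $\mathfrak m$. Almost surely, under $\mathfrak m$, the path $W^0$ is deterministic, $(\xi,\bar\alpha,W)$ has the prescribed law, and the increments of $W$ after $t$ are independent of $\Xi^t$.
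\item[(ii)] $(W,W^0)$ is an $(\hat\F_t)$-Brownian motion, and $\E\int_0^T\dot\alpha_t^2dt<\infty$. Equation \eqref{state} holds, where $\mu_t$ is the mean of $\alpha_t$ under $\mathfrak m$.
\item[(iii)] Condition \eqref{foce} holds in the filtration $(\hat\F_t)$, where $m_t$ is the law of $X_t$ under $\mathfrak m$.
\end{itemize}
To see (iii), test \eqref{foce} against $\mathbf 1_{[s,t]}\,\varphi(\Xi^s,\mathfrak m^s)$ with $\varphi$ bounded and continuous, and insert \eqref{adj}. The conditional expectations disappear. What remains is the expectation of a continuous function of $(\Xi,\mathfrak m)$ with linear growth, which converges by the second moment bound.

\textbf{Step 3: adaptedness.} By (iii) and strict convexity, $\alpha$ is the unique optimal control in the filtration $(\hat\F_t)$. Let $\alpha'=\E[\alpha\,|\,\mathfrak m,\xi,\bar\alpha,W]$. By (i), $\alpha'_t$ is a function of $\mathfrak m^t$, $\xi$, $\bar\alpha$ and $W_{\cdot\wedge t}$. The state equation is affine in the control, so Jensen's inequality shows that the cost of $\alpha'$ is at most that of $\alpha$. Hence $\alpha=\alpha'$. By (i), $\mathfrak m$ is independent of $(\xi,\bar\alpha,W)$, and $W^0$ is adapted to $(\F^0_t)$. Thus $\alpha$ solves Problem \ref{Pe} on the public basis obtained by augmenting $(\F^0_t)$.
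\end{proof}

\end{document}
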